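\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bS}{\bm{S}}
\newcommand{\tS}{\tilde{\bm{S}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bw}{\bm{w}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{Diagonal scaling under an arbitrary covariance matrix:\\ an exact solution by random-subset regression}
\author{Claude}
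\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that diagonal scaling of a $p\times p$ covariance matrix is exactly solvable when the signs of the variables are chosen at random. The scaling vector is distributed as the joint spectrum of $p$ commuting matrices built from regressions on subsets of the variables. This extends Wendel's theorem from the existence of the solution to its distribution. The main statistical consequences do not depend on the population covariance. Suppose that the ratio of sample size to dimension tends to $\alpha>1/2$. For every sequence of covariance matrices and almost all sign patterns, the true variance of the estimated index is asymptotically $(1-\frac{1}{2\alpha})^{-2}$ times its sample variance. Its squared correlation with the true index lies asymptotically between $1-\frac{1}{2\alpha}$ and $1-\frac{1}{4\alpha}$, and the lower bound is attained. No eigenvalue bounds, normality or higher moments are required. For Gaussian data we also obtain exact finite-sample formulas and the limit law at the phase transition $\alpha=1/2$.
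\end{abstract}

\section{Main results}

Let $\bx_{(1)},\ldots,\bx_{(n)}$ be independent copies of a centered random vector $\bx\in\R^p$ with positive definite covariance matrix $\Sg$, and put $\bS=n^{-1}\sum_l\bx_{(l)}\bx_{(l)}^\top$. Diagonal scaling of a positive semi-definite matrix $\bM$ means finding $\bW=\diag(\bw)$ such that each row of $\bW\bM\bW$ sums to one, that is,
\begin{align}
 \bM\bw=1/\bw, \label{eq:scaling}
\end{align}
where the reciprocal is entrywise. For $\bM=\bS$, the positive solution defines the objective general index $\bw^\top\bx$ of \cite{Sei2016}. It is also the risk parity portfolio of \cite{MRT}.

Sei \cite{Sei2018} studied this solution as $n/p\to\alpha$ by the replica method, for Gaussian data with identity or spiked covariance. He concluded that it is inconsistent but, unlike a principal component, never asymptotically orthogonal to its target (``strongly inconsistent''). His simulations changed little under other covariance matrices and under heavy tails. He asked for rigorous proofs and for formulas valid when $\alpha<1$. Bando, Sei and Yata \cite{BSY} later gave sufficient conditions for consistency in high dimensions. Our aim is to describe the inconsistent regime with no assumption on $\Sg$.

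For $\sigma\in\{\pm1\}^p$, let $\bw^\sigma(\bM)$ be the solution of (\ref{eq:scaling}) with sign pattern $\sigma$. Replacing each $x_i$ by $\sigma_ix_i$ turns it into the positive solution, so we call $\sigma$ an \emph{orientation}. In finance it specifies the long and short positions \cite{BST}. By \cite{MO}, the solution is unique, and it exists if and only if the kernel of $\bM$ meets the closed orthant of $\sigma$ only at $\bm0$.

Throughout, $\sigma$ is uniformly distributed and independent of the data, and
\[
 \hw=\bw^\sigma(\bS),\qquad \bw_0=\bw^\sigma(\Sg).
\]
If the law of $\bx$ is invariant under sign changes of its coordinates, this randomization has no effect, and our results hold for the ordinary positive solution. The same applies to Gaussian data when $\Sg$ is drawn from a sign-invariant distribution, such as any orthogonally invariant one. We study
\[
 Q=\frac{\hw^\top\Sg\hw}{p},\qquad
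 L=\frac1p\sum_{i=1}^p\log\frac{\hat w_i}{w_{0i}},\qquad
 \rho=\frac{\hw^\top\Sg\bw_0}{(\hw^\top\Sg\hw)^{1/2}(\bw_0^\top\Sg\bw_0)^{1/2}},
\]
with $Q=\infty$ if $\hw$ does not exist. Since $\hw^\top\bS\hw=p$, the number $Q$ is the ratio of the true variance of the estimated index to its sample variance. The number $\rho$ is the correlation between the estimated and true indices. For $\Sg=\bI$ it is the cosine similarity of \cite{Sei2018}.

We impose two conditions on $\bz=\Sg^{-1/2}\bx$ as $p\to\infty$.
\begin{itemize}
\item[(C1)] $\E|\bz^\top\bm{C}\bz-\tr\bm{C}|=o(p)$, uniformly over symmetric $\bm{C}$ of operator norm at most one.
\item[(C2)] The variables $(\bm{a}^\top\bz)^2$, for all $p$ and all unit vectors $\bm{a}$, are uniformly integrable.
\end{itemize}
Condition (C1) is a standard hypothesis for the Marchenko--Pastur law \cite{Yaskov}. By truncation, both conditions hold if $\bz$ has i.i.d.\ coordinates from a fixed law with mean zero and variance one.

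\begin{theorem}\label{thm:limit}
Let $\Sg=\Sg_p$ be any sequence of positive definite matrices. Assume (C1), (C2) and $n/p\to\alpha\in(1/2,\infty)$. Then $\hw$ exists with probability tending to one,
\begin{align}
 Q\to\Bigl(1-\frac1{2\alpha}\Bigr)^{-2},\qquad
 L\to-\frac12\log\Bigl(1-\frac1{2\alpha}\Bigr) \label{eq:QL}
\end{align}
in probability, and
\begin{align}
 \sqrt{1-\frac1{2\alpha}}-o_{\PP}(1)\ \le\ \rho\ \le\ \sqrt{1-\frac1{4\alpha}}+o_{\PP}(1). \label{eq:rho}
\end{align}
For every such $\alpha$, the lower bound is attained by a sequence of Gaussian populations.
\end{theorem}

By Markov's inequality, these conclusions hold for each fixed orientation outside a non-random set of $o(2^p)$ orientations. Thus, whatever $\Sg$ is, diagonal scaling is inconsistent but not strongly inconsistent for almost all orientations. For the minimum variance portfolio of Gaussian returns, the analogue of $Q$ tends to $(1-1/\alpha)^{-2}$ (see \cite{ElKaroui}). In this sense diagonal scaling pays for exactly half of the variables.

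For $N(\bm0,\bI)$, Eq.~(\ref{eq:QL}) confirms the values of $Q$ and of the ground state energy $1/2-L$ given by the saddle point in \cite{Sei2018}. However, the cosine similarity in Claim~1 of that paper violates (\ref{eq:rho}) for every $\alpha$, because
\[
 \frac{(1-\frac{3}{8\alpha})^2}{1-\frac1{2\alpha}}-\Bigl(1-\frac1{4\alpha}\Bigr)=\frac{1}{64\alpha^2(1-\frac1{2\alpha})}>0 .
\]

For Gaussian data, the independence of $\Sg$ already holds at finite $n$ and $p$, and it persists at the phase transition. Let $K$ be binomial with parameters $p-1$ and $1/2$, and let $\psi$ be the digamma function.

\begin{theorem}\label{thm:gauss}
Let $\bx\sim N(\bm0,\Sg)$ with arbitrary positive definite $\Sg$.
\begin{itemize}
\item[(a)] If $n\ge p+2$, then for every $i$,
\[
 \E\log\frac{\hat w_i}{w_{0i}}=\frac12\log\frac n2-\frac12\E\,\psi\Bigl(\frac{n-K}2\Bigr),
 \qquad
 \E\,Q=\E\,\frac{n(n-1)}{(n-K-1)(n-K-2)}.
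\]
\item[(b)] If $(2n-p)/\sqrt p\to\tau\in\R$, then $\sqrt{p/Q}$ converges in distribution to $\max(\tau+Z,0)$, where $Z\sim N(0,1)$.
\end{itemize}
\end{theorem}

Both theorems come from an identity for a single positive definite matrix $\bM$. For $A\subset[p]=\{1,\ldots,p\}$, let $\bM_A$ be the principal submatrix, with $\det\bM_\emptyset=1$. We abbreviate $\{j\}$ to $j$ and write $\triangle$ for symmetric difference. Put
\[
 R_j(A)=\frac{\det\bM_{A\cup j}}{\det\bM_{A\setminus j}},
\]
and let $\bu_{A,j}\in\R^p$ be the unique vector $\bu$ supported on $A\cup j$ with
\[
 (\bM\bu)_i=0\ \ (i\in A\setminus j),\qquad \bu^\top\bM\bu=1,\qquad u_j>0 .
\]
If variable $j$ is regressed on the variables in $A\setminus j$, then $R_j(A)$ is the residual variance and $\bu_{A,j}$ lists the coefficients of the standardized residual. Neither depends on whether $j\in A$. We may therefore define symmetric matrices $\bT_1,\ldots,\bT_p$, indexed by the subsets of $[p]$, by
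\[
 (\bT_i)_{A,\,A\triangle j}=(\bu_{A,j})_i\qquad(A\subset[p],\ j\in[p]),
\]
with all other entries zero.

\begin{theorem}\label{thm:exact}
Let $\bM$ be positive definite, $\bw^\sigma=\bw^\sigma(\bM)$ and $\bW_\sigma=\diag(\bw^\sigma)$. The matrices $\bT_1,\ldots,\bT_p$ commute, and their joint eigenvalues are the $2^p$ vectors $\bw^\sigma$. Moreover,
\[
 \pi(\sigma,A)=2^{-p}\,\frac{\det(\bW_\sigma\bM\bW_\sigma)_A}{\det(\bI+\bW_\sigma\bM\bW_\sigma)}
\]
is a probability distribution with both marginals uniform, and for every function $f$,
\begin{align}
 \E_\pi[f(\bw^\sigma)\mid A]=f(\bT_1,\ldots,\bT_p)_{A,A}. \label{eq:cond}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:moments}
Let $\bM$ be positive definite, and let $\sigma$ and $A$ be uniform. Then
\begin{align}
 \E\log|w_i^\sigma|=-\frac12\E\log R_i(A),\qquad
 \E\,\bw^\sigma(\bw^\sigma)^\top=\sum_{j=1}^p\E\,\bu_{A,j}\bu_{A,j}^\top . \label{eq:moments}
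\end{align}
\end{corollary}

The algebra behind Theorem~\ref{thm:exact} has precedents. Varchenko \cite{Var95,Var11} showed that critical points of products of linear forms give orthogonal eigenvectors of commuting symmetric operators, and he obtained product formulas for critical values. Kummer and Vinzant \cite{KV} gave related determinantal representations. The case $A=\emptyset$, $f(\bw)=\|\bw\|^2$ of (\ref{eq:cond}) is the identity with which Mart\'inez and Ortega-Moreno \cite{MOM} proved the strong polarization inequality; see \cite{Amb1,Amb2} for extensions and an elementary proof. The matching of orientations with subsets is a smooth analogue of a bijection known for linear complementarity problems \cite{SW}. What we add is the regression form of the entries and the use of $\pi$ as a coupling. When $\bM=\bS$, the set $A$ is \emph{independent of the data}, so the nonlinear problem reduces to least squares on a fixed set of about $p/2$ variables.

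Finally, we turn to small samples. Let $\bm{X}$ be the $n\times p$ data matrix. A solution exists exactly when $\sigma$ is the sign pattern of some vector $\bm{X}^\top\bm{y}$. Schl\"afli's count of regions therefore gives
\begin{align}
 \PP(\hw\text{ exists})\le\PP(K\le n-1), \label{eq:wendel}
\end{align}
with equality if the columns of $\bm{X}$ are in general position \cite{CE,Wendel}. So the threshold $1/2$ in Theorem~\ref{thm:limit} cannot be lowered. Wendel's formula has the following distribution-free companion.

\begin{corollary}\label{cor:wendel}
Suppose that the coordinates of $\bx$ are independent, symmetric and atomless. Then, for all $n$, $p$ and $i$,
\[
 \E\bigl[\hat w_i^{-2};\ \hw\text{ exists}\bigr]=w_{0i}^{-2}\,\PP(K\le n).
\]
In particular, $\hat w_i^{-2}$ is exactly unbiased if $n\ge p$.
\end{corollary}

Section~\ref{sec:proof} derives the theorems from three lemmas. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists open problems. The lemmas, the sharpness of (\ref{eq:rho}) and Corollary~\ref{cor:wendel} are proved in the appendices.

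\section{Proof based on random-subset regression}\label{sec:proof}

We use two elementary facts. First, $\bw^\sigma(\bM)$ minimizes
\[
 H(\bw|\bM)=-\sum_i\log|w_i|+\frac12\bw^\top\bM\bw
\]
over its orthant and satisfies $\bw^\top\bM\bw=p$. Second, the Hessian $\bM+\bW^{-2}$ is positive definite, so $\bw^\sigma(\bM)$ is smooth in $\bM$ wherever it exists.

\subsection{The eigenvalue equation}

\begin{lemma}\label{lem:pivot}
Let $\bM$ be positive definite. For every $\bw\in\R^p$ and $A\subset[p]$,
\[
 \bw=\sum_{j\notin A}R_j(A)^{1/2}\,w_j\,\bu_{A,j}+\sum_{j\in A}R_j(A)^{-1/2}\,(\bM\bw)_j\,\bu_{A,j}.
\]
\end{lemma}

To prove Theorem~\ref{thm:exact}, define
\[
 \phi^\sigma(A)=(\det\bM_A)^{1/2}\prod_{i\in A}w_i^\sigma .
\]
The ratio $\phi^\sigma(A\triangle j)/\phi^\sigma(A)$ equals $R_j(A)^{1/2}w_j^\sigma$ if $j\notin A$. If $j\in A$, it equals $R_j(A)^{-1/2}/w_j^\sigma$, which is $R_j(A)^{-1/2}(\bM\bw^\sigma)_j$ by (\ref{eq:scaling}). Lemma~\ref{lem:pivot} thus gives
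\[
 \phi^\sigma(A)\,\bw^\sigma=\sum_j\phi^\sigma(A\triangle j)\,\bu_{A,j},
 \qquad\text{that is,}\qquad \bT_i\phi^\sigma=w_i^\sigma\phi^\sigma\quad(i\in[p]).
\]
The $\bT_i$ are symmetric and the $\bw^\sigma$ are distinct. Hence the $2^p$ vectors $\phi^\sigma$ are orthogonal and form a basis, and the $\bT_i$ commute. Expansion in principal minors gives $\|\phi^\sigma\|^2=\det(\bI+\bW_\sigma\bM\bW_\sigma)$. The numbers
\[
 2^p\pi(\sigma,A)=\phi^\sigma(A)^2/\|\phi^\sigma\|^2
\]
are therefore the squared entries of an orthogonal matrix, and both marginals of $\pi$ are uniform. Eq.~(\ref{eq:cond}) is the spectral decomposition of a diagonal entry. This proves Theorem~\ref{thm:exact}.

For Corollary~\ref{cor:moments}, note that $(\bT_i\bT_k)_{A,A}=\sum_j(\bu_{A,j})_i(\bu_{A,j})_k$, which gives the second formula. For the first, list the sets $A\not\ni i$ and then the corresponding sets $A\cup i$. Since $\bu_{A,j}$ is supported on $A\cup j$ and $(\bu_{A,i})_i=R_i(A)^{-1/2}$,
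\begin{align}
 \bT_i=\begin{pmatrix}\bm0&\bm{D}\\ \bm{D}&*\end{pmatrix},\qquad
 \bm{D}=\diag\bigl(R_i(A)^{-1/2}\bigr)_{A\not\ni i}. \label{eq:block}
\end{align}
Hence $\prod_\sigma|w_i^\sigma|=|\det\bT_i|=\prod_{A\not\ni i}R_i(A)^{-1}$. Taking logarithms and dividing by $2^p$ completes the proof.

\subsection{Reduction to least squares}

Let $\bM$ be positive semi-definite, $p\ge2$ and $q>0$. For $i\ne j$, let $\Pi_{ij}(A)$ be the set of vectors $\bu$ supported on $A\cup\{i,j\}$ with $(\bM\bu)_k=0$ for all $k\in A\setminus\{i,j\}$. If $\bM_{A\cup\{i,j\}}$ is nonsingular, this set is a plane, and we put
\[
 \Delta_{ij}(A)=\max_{\bm0\ne\bu\in\Pi_{ij}(A)}\Bigl|\frac{\bu^\top\Sg\bu}{q\,\bu^\top\bM\bu}-1\Bigr|.
\]
Otherwise put $\Delta_{ij}(A)=\infty$. The next lemma shows that these planes control the fluctuations of the nonlinear problem.

\begin{lemma}\label{lem:coupling}
Let $Q^\sigma=\bw^\sigma(\bM)^\top\Sg\,\bw^\sigma(\bM)/p$, with $Q^\sigma=\infty$ if there is no solution. There is a coupling of a uniform $\sigma$ and a uniform $A$, measurable in $\bM$, such that for all $A$ and all $q>0$,
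\begin{align}
 \E\Bigl[\Bigl(\frac{Q^\sigma}{q}-1\Bigr)^2\Bigm|A\Bigr]\le\frac{3}{p(p-1)}\sum_{i\ne j}\Delta_{ij}(A)^2. \label{eq:coupling}
\end{align}
\end{lemma}

We apply this to $\bM=\bS+t\Sg$ with $t\ge0$. Given the data, $A$ is uniform, so it is independent of the data. Fix $A$, $i$ and $j$, and put $B=A\cup\{i,j\}$ and $k=|B|$. Then $\Sg_B^{-1/2}\bx_B=\bU^\top\bz$ for a non-random $p\times k$ matrix $\bU$ with orthonormal columns. Write
\begin{align}
 \tS=\frac1n\sum_{l=1}^n\bU^\top\bz_{(l)}\bz_{(l)}^\top\bU,\qquad \bG=(\tS+t\bI)^{-1}. \label{eq:white}
\end{align}
We have $\bM_B^{-1}=\Sg_B^{-1/2}\bG\Sg_B^{-1/2}$, and $\Pi_{ij}(A)$ consists of the vectors $\bM_B^{-1}\bm{y}$ with $\bm{y}$ supported on $\{i,j\}$. Substituting $\be=\Sg_B^{-1/2}\bm{y}$ gives
\begin{align}
 \Delta_{ij}(A)=\max_{\bm0\ne\be\in F}\Bigl|\frac{\be^\top\bG^2\be}{q\,\be^\top\bG\be}-1\Bigr|\le1+\frac{\|\bG\|}q, \label{eq:Delta}
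\end{align}
where $F\subset\R^k$ is a non-random plane. The matrix $\Sg$ now enters only through $\bU$ and $F$.

It remains to control (\ref{eq:Delta}). The following lemma is of a familiar kind \cite{BMP,KM,Yaskov}, and we prove it under our conditions for completeness.

\begin{lemma}\label{lem:rmt}
Assume (C1), (C2), $p=O(n)$ and $k/n\to c\in(0,\infty)$. Let $m=m_c(t)$ be the positive root of
\begin{align}
 tm+\frac{m}{1+cm}=1. \label{eq:m}
\end{align}
The following hold uniformly over non-random $\bU$ in (\ref{eq:white}) and non-random unit vectors $\be$.
\begin{itemize}
\item[(a)] For $t>0$, $\be^\top\bG\be\to m_c(t)$ and $\be^\top\bG^2\be\to-m_c'(t)$ in probability.
\item[(b)] If $c<1$, there is $\kappa>0$ such that $\PP(\lambda_{\min}(\tS)<\kappa)\le e^{-\kappa n}$ for large $n$. In this case (a) also holds at $t=0$, with $m_c(0)=(1-c)^{-1}$ and $-m_c'(0)=(1-c)^{-3}$.
\end{itemize}
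\end{lemma}

\subsection{Derivation of Theorem~\ref{thm:limit}}

Put $c=1/(2\alpha)<1$, $r=1-c$ and $m=m_c$. Define $Q(t)$ and $L(t)$ like $Q$ and $L$, with $\hw$ replaced by $\bw^\sigma(\bS+t\Sg)$.

First we show that, for each $t\ge0$,
\begin{align}
 Q(t)\to q:=-m'(t)/m(t)\quad\text{in probability}. \label{eq:Qt}
\end{align}
We may restrict attention to sets with $||A|-p/2|\le p^{2/3}$, for which $k/n\to c$. Lemma~\ref{lem:rmt} holds along every such sequence, so the estimates below are uniform in $A$, $i$ and $j$. By that lemma and polarization, the $2\times2$ compressions of $\bG$ and $\bG^2$ to $F$ converge in probability to $m(t)\bI$ and $-m'(t)\bI$. Hence $\Delta_{ij}(A)\to0$ in probability.

If $t>0$, then $\Delta_{ij}(A)$ is bounded by (\ref{eq:Delta}). If $t=0$, then for given $A$ all the $\Delta_{ij}(A)$ are at most $1+1/(q\kappa)$ outside an event of probability at most $p^2e^{-\kappa n}$. In both cases the right-hand side of (\ref{eq:coupling}) tends to zero in probability. Chebyshev's inequality, applied conditionally on $A$ and the data, gives (\ref{eq:Qt}). At $t=0$ we obtain $Q\to r^{-2}$. In particular, $\hw$ exists with probability tending to one.

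Next we treat $L$. Let
\[
 h(\bM)=\frac p2-\sum_i\log|w^\sigma_i(\bM)|
\]
be the minimum of $H(\cdot|\bM)$ over the orthant, so that $pL(t)=h(\Sg)-h(\bS+t\Sg)$. Differentiating the minimum gives $L'(t)=-Q(t)/2$. Since $h$ is concave, $Q(t)$ is non-increasing. Thus (\ref{eq:Qt}) can be integrated by upper and lower Riemann sums, and for fixed $t>0$,
\[
 L-L(t)=\frac12\int_0^tQ(s)\,\mathrm{d}s\to\frac12\log\frac{m(0)}{m(t)}.
\]
The minimizer for $t\Sg$ is $\bw_0/\sqrt t$. Hence $h(t\Sg)=h(\Sg)+\frac p2\log t$ and
\[
 0\le h(\bS+t\Sg)-h(t\Sg)\le\frac{\bw_0^\top\bS\bw_0}{2t}.
\]
It follows that $\E|L(t)+\frac12\log t|\le1/(2t)$. Since $tm(t)\to1$ as $t\to\infty$, we conclude that $L\to\frac12\log m(0)=-\frac12\log r$.

Finally we bound $\rho$. By $\Sg\bw_0=1/\bw_0$ and the inequality of arithmetic and geometric means,
\[
 \rho=\frac1{p\sqrt Q}\sum_i\frac{\hat w_i}{w_{0i}}\ge\frac{e^L}{\sqrt Q}\to\sqrt r .
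\]
For the upper bound, take $\bU=\bI_p$ and $t=r$ in (\ref{eq:white}). Put $\bv=\Sg^{1/2}\hw$ and $\be=\Sg^{1/2}\bw_0/\sqrt p$. Then $\be$ is a unit vector independent of the data, $\|\bv\|^2=pQ$ and $\bv^\top\tS\bv=p$. The Cauchy--Schwarz inequality gives
\begin{align}
 \rho^2=\frac{(\be^\top\bv)^2}{pQ}\le\frac{\bv^\top(\tS+t\bI)\bv}{pQ}\,\be^\top\bG\be=\Bigl(\frac1Q+t\Bigr)\be^\top\bG\be . \label{eq:CS}
\end{align}
Since $2r+1/\alpha=2$, Eq.~(\ref{eq:m}) yields $m_{1/\alpha}(r)=1/(2r)$. The right-hand side of (\ref{eq:CS}) therefore tends to $(1+r)/2=1-1/(4\alpha)$. This proves (\ref{eq:rho}). Sharpness is shown in Appendix~\ref{app:sharp}.

\subsection{Derivation of Theorem~\ref{thm:gauss}}

We use standard properties of Wishart matrices \cite{Muirhead}. For (a), apply (\ref{eq:moments}) to both $\bS$ and $\Sg$. If $|A\setminus i|=k$, the ratio of the sample and population values of $R_i(A)$ is distributed as $\chi^2_{n-k}/n$. Since $\E\log\chi^2_\nu=\log2+\psi(\nu/2)$, the first formula follows.

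For $\bM=\bS$, block inversion gives $\bu_{A,j}\bu_{A,j}^\top=\bS_{A\cup j}^{-1}-\bS_{A\setminus j}^{-1}$, where the inverses are padded with zeros. Also $\E\tr(\Sg_B\bS_B^{-1})=n|B|/(n-|B|-1)$. Hence, if $|A\setminus j|=k$,
\[
 \E\,\bu_{A,j}^\top\Sg\bu_{A,j}=\frac{n(k+1)}{n-k-2}-\frac{nk}{n-k-1}=\frac{n(n-1)}{(n-k-1)(n-k-2)}.
\]
Averaging over $A$ and $j$ gives the second formula.

For (b), use Lemma~\ref{lem:coupling} with $\bM=\bS$ and put $d=n-|A|$. By the central limit theorem, $2d/\sqrt p$ converges in distribution to $\tau+Z$. Fix $0<a<b$ and a set $A$ with $a\le d/\sqrt p\le b$, and take $q=(n/d)^2$. In (\ref{eq:white}) with $t=0$, the matrix $n\tS$ is standard Wishart and $d-2\le n-k\le d$. For a unit vector $\be$,
\[
 \be^\top\bG\be\sim\frac n{\chi^2_{n-k+1}},\qquad
 \frac{\be^\top\bG^2\be}{(\be^\top\bG\be)^2}\sim1+\frac{\chi^2_{k-1}}{\chi^2_{n-k+2}},
\]
where the last two chi-squared variables are independent. Their ratio is the squared length of the coefficient vector when $\be^\top\bU^\top\bz$ is regressed on the $k-1$ orthogonal directions.

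Thus $(d/n)\be^\top\bG\be$ and $(d/n)^3\be^\top\bG^2\be$ tend to one in probability, and each of their moments is eventually bounded. In particular, $\Delta_{ij}(A)\to0$ in probability. The inverse of the compression of $\bG$ to $F$ has trace distributed as $\chi^2_{2(n-k+2)}/n$. So the fourth moment of $\Delta_{ij}(A)$ is also bounded, and $\E\Delta_{ij}(A)^2\to0$ uniformly. By (\ref{eq:coupling}) and $n/p\to1/2$, we get $\sqrt{p/Q}-2d/\sqrt p\to0$ in probability on the event $a\le d/\sqrt p\le b$.

As $a$ and $b$ are arbitrary, for every $y>0$,
\begin{align*}
 \liminf\PP(\sqrt{p/Q}>y)&\ge\PP(\tau+Z>y),\\
 \liminf\PP(0<\sqrt{p/Q}\le y)&\ge\PP(0<\tau+Z\le y).
\end{align*}
By (\ref{eq:wendel}), also $\liminf\PP(Q=\infty)\ge\PP(\tau+Z\le0)$. The three lower bounds sum to one, so each is a limit. This proves (b).

\section{Examples}\label{sec:examples}

Let $p=2$, let $\bM$ be a correlation matrix with off-diagonal entry $\theta$, and put $\lambda=(1-\theta^2)^{-1/2}$. In the order $\emptyset,\{2\},\{1\},\{1,2\}$,
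\[
 \bT_1=\begin{pmatrix}0&0&1&0\\0&0&0&\lambda\\1&0&0&-\theta\lambda\\0&\lambda&-\theta\lambda&0\end{pmatrix}.
\]
The characteristic polynomial is $y^4-2\lambda^2y^2+\lambda^2$. Its roots $\pm(1+\theta)^{-1/2}$ and $\pm(1-\theta)^{-1/2}$ are indeed the first coordinates of the four solutions of (\ref{eq:scaling}).

Independent standardized $t$ variables with three degrees of freedom were simulated in \cite{Sei2018}. They are sign-invariant and satisfy (C1) and (C2). So Theorem~\ref{thm:limit} applies to the positive solution, and $Q$ and $L$ have the same limits as for Gaussian data. At $\alpha=1$ the cosine similarity is asymptotically between $\sqrt{1/2}\approx0.707$ and $\sqrt{3/4}\approx0.866$, whereas the replica value is about $0.884$.

The exceptional orientations in Theorem~\ref{thm:limit} cannot be removed. For Gaussian data with $\Sg=\bm1\bm1^\top+\varepsilon\bI$ and the positive orientation, $Q$ converges in distribution to $n/\chi^2_n$ as $\varepsilon\to0$, whatever $p$ is. Theorem~\ref{thm:exact} shows in what sense such orientations are rare. Define the effective dimension
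\[
 \mathrm{df}(\sigma)=\tr\bigl\{\bW_\sigma\bM\bW_\sigma(\bI+\bW_\sigma\bM\bW_\sigma)^{-1}\bigr\}.
\]
Differentiating $\log\det(\bI+s\bW_\sigma\bM\bW_\sigma)$ at $s=1$ shows that $\mathrm{df}(\sigma)=\E_\pi[\,|A|\mid\sigma]$. By Jensen's inequality, its moment generating function is at most that of the binomial variable $|A|$. Hence, for every positive definite $\bM$,
\[
 \PP\bigl(|\mathrm{df}(\sigma)-p/2|\ge y\bigr)\le2e^{-2y^2/p}\qquad(y>0).
\]
The spike model $\bI+\Omega\bm1\bm1^\top/p$ of \cite{Sei2018} has $\mathrm{df}=\frac12+\frac{p-1}{2+\Omega}$ in the positive orientation. For fixed $\Omega\ne0$, only an exponentially small fraction of the orientations deviate this far from $p/2$.

\section{Discussion}\label{sec:discussion}

We have coupled diagonal scaling in a random orientation with least squares on a random subset of the variables. Least squares is equivariant under linear changes of the regressors, which is why $\Sg$ disappears from Theorems~\ref{thm:limit} and~\ref{thm:gauss}.

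Several questions are not settled here. Our theorems do not cover a prescribed orientation of a population that is not sign-invariant, such as the positive orientation of the spike, power-law and stepwise models of \cite{Sei2018}. We do not know the best upper bound in (\ref{eq:rho}), nor whether $\Sg=\bI$ attains it. Theorem~\ref{thm:exact} identifies the law of a single weight with the spectral distribution of the matrix (\ref{eq:block}), and it would be interesting to classify the limits of these distributions, including for data of infinite variance.

\begin{thebibliography}{99}
\bibitem{Amb1} Ambrus, G. (2026). Isotropic decompositions via inverse eigenvectors, arXiv:2607.26048.
\bibitem{Amb2} Ambrus, G. (2026). An elementary solution of the polarization problem, arXiv:2609.31124.
\bibitem{BST} Bai, X., Scheinberg, K. and T\"ut\"unc\"u, R. (2016). Least-squares approach to risk parity in portfolio selection, {\em Quant.\ Finance}, {\bf 16}, 357--376.
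\bibitem{BMP} Bai, Z.~D., Miao, B.~Q. and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix, {\em Ann.\ Probab.}, {\bf 35}, 1532--1572.
\bibitem{BSY} Bando, T., Sei, T. and Yata, K. (2022). Consistency of the objective general index in high-dimensional settings, {\em J.\ Multivariate Anal.}, {\bf 189}, 104938.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration Inequalities}, Oxford University Press.
\bibitem{CE} Cover, T.~M. and Efron, B. (1967). Geometrical probability and random points on a hypersphere, {\em Ann.\ Math.\ Statist.}, {\bf 38}, 213--220.
\bibitem{ElKaroui} El Karoui, N. (2013). On the realized risk of high-dimensional Markowitz portfolios, {\em SIAM J.\ Financial Math.}, {\bf 4}, 737--783.
\bibitem{KM} Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration, {\em Int.\ Math.\ Res.\ Not.}, {\bf 2015}, 12991--13008.
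\bibitem{KV} Kummer, M. and Vinzant, C. (2019). The Chow form of a reciprocal linear space, {\em Michigan Math.\ J.}, {\bf 68}, 831--858.
\bibitem{MRT} Maillard, S., Roncalli, T. and Te\"iletche, J. (2010). The properties of equally weighted risk contribution portfolios, {\em J.\ Portfolio Management}, {\bf 36} (4), 60--70.
\bibitem{MO} Marshall, A.~W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums, {\em Numer.\ Math.}, {\bf 12}, 83--90.
\bibitem{MOM} Mart\'inez, \'A.~D. and Ortega-Moreno, O. (2026). Polarization problems and Coxeter systems, arXiv:2605.28744.
\bibitem{Muirhead} Muirhead, R.~J. (1982). {\em Aspects of Multivariate Statistical Theory}, Wiley.
\bibitem{Sei2016} Sei, T. (2016). An objective general index for multivariate ordered data, {\em J.\ Multivariate Anal.}, {\bf 147}, 247--264.
\bibitem{Sei2018} Sei, T. (2018). Inconsistency of diagonal scaling under high-dimensional limit: a replica approach, arXiv:1808.05781.
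\bibitem{SW} Stickney, A. and Watson, L. (1978). Digraph models of Bard-type algorithms for the linear complementarity problem, {\em Math.\ Oper.\ Res.}, {\bf 3}, 322--333.
\bibitem{Var95} Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors, {\em Compositio Math.}, {\bf 97}, 385--401.
\bibitem{Var11} Varchenko, A. (2011). Quantum integrable model of an arrangement of hyperplanes, {\em SIGMA}, {\bf 7}, 032.
\bibitem{Wendel} Wendel, J.~G. (1962). A problem in geometric probability, {\em Math.\ Scand.}, {\bf 11}, 109--111.
\bibitem{Yaskov} Yaskov, P. (2016). A short proof of the Marchenko--Pastur theorem, {\em C.\ R.\ Math.}, {\bf 354}, 319--322.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Since $\bM_A$ is nonsingular, a vector $\bv$ is determined by the $p$ numbers $v_i$ $(i\notin A)$ and $(\bM\bv)_i$ $(i\in A)$. For $\bv=\bu_{A,j}$, all of them vanish except the one with $i=j$. The Schur complement formula gives $(\bM\bv)_j=R_j(A)v_j$, and the normalization gives $v_j(\bM\bv)_j=1$. So the remaining number is $R_j(A)^{-1/2}$ if $j\notin A$, and $R_j(A)^{1/2}$ if $j\in A$. The two sides of the asserted identity therefore have the same $p$ numbers.
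\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
First let $\bM$ be positive definite and use the coupling $\pi$. Put $\bN=\Sg/q-\bM$, so that $Q^\sigma/q-1=(\bw^\sigma)^\top\bN\bw^\sigma/p$. The matrix $\mathcal N=\sum_{k,l}N_{kl}\bT_k\bT_l$ is symmetric, and (\ref{eq:cond}) gives
\[
 \E_\pi\bigl[(Q^\sigma/q-1)^2\mid A\bigr]=p^{-2}(\mathcal N^2)_{A,A}=p^{-2}\sum_{A'}\mathcal N_{A,A'}^2 .
\]
The only entries in row $A$ that can be non-zero are
\begin{align*}
 \mathcal N_{A,A}&=\sum_j\bu_{A,j}^\top\bN\bu_{A,j},\\
 \mathcal N_{A,A\triangle\{i,j\}}&=\bu_{A,i}^\top\bN\bu_{A\triangle i,j}+\bu_{A,j}^\top\bN\bu_{A\triangle j,i}\qquad(i<j).
\end{align*}
The four vectors in the last line lie in $\Pi_{ij}(A)$ and have unit length in the inner product given by $\bM$. In that inner product, the symmetric form $\bN$ has norm $\Delta_{ij}(A)$ on $\Pi_{ij}(A)$. Hence
\[
 |\mathcal N_{A,A\triangle\{i,j\}}|\le2\Delta_{ij}(A),\qquad
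 |\bu_{A,j}^\top\bN\bu_{A,j}|\le\Delta_{ij}(A)\quad\text{for every }i\ne j .
\]
Let $\delta^2$ be the average of $\Delta_{ij}(A)^2$ over $i\ne j$. Then $\mathcal N_{A,A}^2\le p^2\delta^2$, and the squares of the other entries sum to at most $2p(p-1)\delta^2$. This proves (\ref{eq:coupling}).

If $\bM$ is singular, apply this result to $\bM+\varepsilon\Sg$ and let $\varepsilon\downarrow0$. Each probability $\pi_\varepsilon(\sigma,A)$ is a bounded semialgebraic function of $\varepsilon$, so it converges. The limit has uniform marginals and is measurable in $\bM$.

If $\bw^\sigma(\bM)$ exists, then $Q^\sigma_\varepsilon\to Q^\sigma$ by continuity. If it does not, then $Q^\sigma_\varepsilon\to\infty$. Indeed, a finite limit point of $\bw^\sigma(\bM+\varepsilon\Sg)$ would satisfy $w_i(\bM\bw)_i=1$ for all $i$ and would be a solution. When the right-hand side of (\ref{eq:coupling}) is finite at $\varepsilon=0$, it is continuous there. Fatou's lemma completes the proof.
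\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rmt}]
The vectors $\bz_l=\bU^\top\bz_{(l)}$ have identity covariance and inherit (C1) and (C2) uniformly in $\bU$. The Efron--Stein, bounded differences, symmetrization and contraction inequalities used below can be found in \cite{BLM}.

(a) Let $\bG_l$ be $\bG$ with the $l$th summand of $\tS$ deleted, and put $Y_l=(\be^\top\bG_l\bz_l)^2$. The vector $\bG_l\be$ is independent of $\bz_l$ and has length at most $1/t$, so the $Y_l$ are uniformly integrable. The Sherman--Morrison formula gives
\[
 0\le\be^\top(\bG_l-\bG)\be\le\min(1/t,\,Y_l/n).
\]
By the Efron--Stein inequality,
\[
 \mathrm{Var}(\be^\top\bG\be)\le\E\bigl[Y_1\min(1/t,\,Y_1/n)\bigr]\to0
\]
uniformly in $\be$. Summing over an orthonormal basis shows that $n^{-1}\tr\bG-a_n\to0$ in probability, where $a_n=n^{-1}\E\tr\bG$. Since $0\le\tr(\bG_1-\bG)\le1/t$, condition (C1) yields $n^{-1}\bz_1^\top\bG_1\bz_1-a_n\to0$ in probability. Now take expectations in
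\[
 1-t\,\be^\top\bG\be=\be^\top\tS\bG\be=\frac1n\sum_l\frac{(\be^\top\bz_l)(\bz_l^\top\bG_l\be)}{1+n^{-1}\bz_l^\top\bG_l\bz_l}.
\]
The numerators are uniformly integrable and have mean $\E\,\be^\top\bG\be+o(1)$. Therefore
\[
 \E\,\be^\top\bG\be=\Bigl(t+\frac1{1+a_n}\Bigr)^{-1}+o(1)
\]
uniformly in $\be$. Summing over a basis again, we see that every limit point of the bounded sequence $a_n/c$ solves (\ref{eq:m}). The left-hand side of (\ref{eq:m}) is strictly increasing in $m\ge0$. Hence $a_n\to c\,m_c(t)$ and $\be^\top\bG\be\to m_c(t)$. The function $t\mapsto\be^\top\bG\be$ is convex with derivative $-\be^\top\bG^2\be$, and $m_c$ is smooth, so the derivatives converge too.

(b) We combine (a) with the small-ball method of \cite{KM}. Let $\varphi(y)=\min(|y|,1)$. By (C2), there is $b\ge1$ such that every $y=\bu^\top\bz_1$ with $\|\bu\|=1$ satisfies
\[
 \tfrac12\le\E[y^2;|y|\le b]\le b^2\,\E\varphi(y).
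\]
Thus $\E\varphi(y)\ge3\gamma$ with $\gamma=1/(6b^2)$.

Choose $c_1\in(c,1)$ and split the sample into groups of sizes $n_1=\lceil k/c_1\rceil$ and $n_2=n-n_1$, both of order $n$. Let $\tS_1$ and $\tS_2$ be their sample covariance matrices. For a small fixed $t>0$, put $D=t\tr(\tS_1+t\bI)^{-1}$. By (a) and $m_{c_1}(t)\le(1-c_1)^{-1}$, we have $\E D\le kt/(1-c_1)+o(k)$. Replacing one observation changes $D$ by at most one. So the bounded differences inequality gives $D\le2kt/(1-c_1)$ outside an event of exponentially small probability. Take $t$ so small that this bound implies $2(2D/n_2)^{1/2}\le\gamma$ for large $n$.

Condition on such a first group, and let $\mathcal E$ be the set of unit vectors $\bu$ with $\bu^\top\tS_1\bu\le t$. Let $\bm{g}=n_2^{-1}\sum_l\epsilon_l\bz_l$, where $l$ runs over the second group and the $\epsilon_l$ are independent random signs. On $\mathcal E$ we have
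\[
 \bu^\top\bm{g}\le\sqrt{2t}\,\|(\tS_1+t\bI)^{-1/2}\bm{g}\|.
\]
Since $\varphi$ is $1$-Lipschitz, symmetrization and contraction give
\[
 \E\sup_{\bu\in\mathcal E}\Bigl\{\E\varphi(\bu^\top\bz_n)-\frac1{n_2}\sum_l\varphi(\bu^\top\bz_l)\Bigr\}
 \le2\,\E\sup_{\bu\in\mathcal E}\bu^\top\bm{g}\le2\Bigl(\frac{2D}{n_2}\Bigr)^{1/2}\le\gamma .
\]
By bounded differences, the supremum on the left is at most $2\gamma$ with probability at least $1-e^{-2\gamma^2n_2}$. On this event, every $\bu\in\mathcal E$ satisfies $n_2^{-1}\sum_l|\bu^\top\bz_l|\ge\gamma$, and hence $\bu^\top\tS_2\bu\ge\gamma^2$. Unit vectors outside $\mathcal E$ satisfy $\bu^\top\tS_1\bu>t$. Thus $\lambda_{\min}(\tS)\ge\min(n_1t,\,n_2\gamma^2)/n$, which proves the first assertion.

When $\lambda_{\min}(\tS)\ge\kappa$, the quantities $\be^\top\bG\be$ and $\be^\top\bG^2\be$ differ from their values at $t=0$ by at most $t/\kappa^2$ and $2t/\kappa^3$. By the implicit function theorem, $m_c$ is smooth up to $t=0$, and (\ref{eq:m}) gives the stated values of $m_c(0)$ and $m_c'(0)$. Letting $t\downarrow0$ in (a) completes the proof.
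\end{proof}

\section{Sharpness of the lower bound in Eq.~(\ref{eq:rho})}\label{app:sharp}

Let $k=\lceil p/2+p^{2/3}\rceil$ and $r=1-1/(2\alpha)$. Take a $p\times k$ matrix $\bU$ with orthonormal columns and with rows in general position. Put $\Sg_\varepsilon=\bU\bU^\top+\varepsilon\bI$ and $\bx=\Sg_\varepsilon^{1/2}\bz$, where $\bz$ is standard Gaussian.

At $\varepsilon=0$ the sample covariance matrix is $\bU\tS\bU^\top$, with $\tS$ as in (\ref{eq:white}). For large $p$ we have $n\ge k$, so this matrix almost surely has the same kernel as $\Sg_0$. By Schl\"afli's count, both scaling problems have a solution with probability $\PP(K\le k-1)\to1$. On that event $Q$ and $\rho$ are defined at $\varepsilon=0$ and are continuous there. We may thus choose $\varepsilon_p>0$ so small that their values at $\varepsilon_p$ and at $0$ differ by $o_\PP(1)$.

Eq.~(\ref{eq:QL}) for $\Sg_{\varepsilon_p}$ then shows that $Q\to r^{-2}$ at $\varepsilon=0$ as well. There we apply (\ref{eq:CS}) with $t=0$, $\bv=\bU^\top\hw$ and $\be=\bU^\top\bw_0/\sqrt p$. Since $k/n\to1-r$, Lemma~\ref{lem:rmt}(b) gives
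\[
 \rho^2\le\frac{\be^\top\tS^{-1}\be}{Q}\to\frac{r^{-1}}{r^{-2}}=r .
\]
Together with the lower bound in (\ref{eq:rho}), this shows that $\rho\to\sqrt r$ for the populations $N(\bm0,\Sg_{\varepsilon_p})$.

\section{Proof of Corollary~\ref{cor:wendel}}

Let $\bM$ be positive definite. We have $(\bM\bu_{A,i})_i^2=R_i(A)$. For $j\ne i$, the number $(\bM\bu_{A,j})_i^2$ is zero if $i\in A$. Otherwise it equals $R_i(A\setminus j)-R_i(A\cup j)$, by Pythagoras' theorem. Since $1/w_i^\sigma=(\bM\bw^\sigma)_i$, Eq.~(\ref{eq:moments}) gives
\begin{align}
 \E\,(w_i^\sigma)^{-2}=\E R_i(A)+\frac12\sum_{j\ne i}\E\bigl[R_i(A\setminus j)-R_i(A\cup j)\bigr]. \label{eq:inverse}
\end{align}
Fix the data, take $\bM=\bS+\varepsilon\bI$, and let $\varepsilon\downarrow0$ in this finite sum. The columns of $\bm{X}$ are almost surely in general position.

If $\bw^\sigma(\bS)$ exists, then $1/\bw^\sigma(\bM)\to1/\bw^\sigma(\bS)$. If it does not, we claim that $1/\bw^\sigma(\bM)\to\bm0$. In that case $\bm{X}\bv=\bm0$ for a non-zero $\bv$ in the closed orthant, and $\bv$ has at least $n+1$ non-zero entries. Since $\bw^\top\bM\bw=p$, the vector $1/\bw=\bM\bw$ stays bounded and $\varepsilon\bw\to\bm0$. So each limit point has the form $\bm{s}=\bm{X}^\top\bm{y}$ and lies in the closed orthant. Now $\bv^\top\bm{s}=0$ forces $\bm{s}$ to vanish on the support of $\bv$, and general position gives $\bm{y}=\bm0$. This proves the claim.

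On the right-hand side of (\ref{eq:inverse}), $nR_i(A)$ converges to the squared distance from column $i$ of $\bm{X}$ to the span of the columns in $A\setminus i$. By independence, this squared distance has mean $\Sigma_{ii}\max(n-|A\setminus i|,0)$. For $p\ge2$, let $K'$ be binomial with parameters $p-2$ and $1/2$. Averaging over the data gives
\[
 \frac{\E[\hat w_i^{-2};\ \hw\text{ exists}]}{\Sigma_{ii}}
 =\E\Bigl[1-\frac Kn;\ K\le n\Bigr]+\frac{p-1}{2n}\,\PP(K'\le n-1),
\]
where the last term is absent if $p=1$. Because $\frac{p-1}2\PP(K'=k-1)=k\,\PP(K=k)$, that term equals $\E[K/n;\,K\le n]$. The sum is therefore $\PP(K\le n)$. As $\Sg$ is diagonal, $\Sigma_{ii}=w_{0i}^{-2}$, and the corollary follows.

\end{document}
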